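\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\AN}{\mathsf{A}^{\mathrm N}}
\newcommand{\AR}{\mathsf{A}^{\mathrm R}}
\newcommand{\GN}{\bm{G}^{\mathrm N}}
\newcommand{\sn}{\bm{s}^{\mathrm n}}
\newcommand{\St}{\bm{S}^{\mathrm t}}
\newcommand{\amin}{\kappa_{\mathsf{A}\mathrm{min}}}
\newcommand{\amax}{\kappa_{\mathsf{A}\mathrm{max}}}

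\title{\bf A Short Convergence Proof for Adaptive Sampling Trust Region
Optimization with Deterministic Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SQP-ASTRO-DF is the adaptive-sampling trust-region method of Felice, Shashaani
and Roberts for minimizing a noisy objective, without derivatives, under
deterministic equality constraints. We give a short, self-contained proof of
their theorem that the constraint violation and the reduced gradient tend to
zero almost surely along the whole sequence of iterates. The proof rests on one
inequality: eventually, the squared optimality residual cannot fall in one
iteration by more than a fixed multiple of the fall in the noise-free merit
function. Summing this inequality gives the theorem, with no lower bound on the
trust-region radius at successful iterations and no argument by contradiction.
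\end{abstract}

\section{INTRODUCTION}

The problem of interest is
\begin{equation}\label{eq:problem}
 \min_{\bx\in\R^d}\ f(\bx):=\E[F(\bx,\xi)]\quad\text{subject to}\quad \bc(\bx)=0 .
\end{equation}
The objective is observed only through simulated values of $F$, whereas
$\bc:\R^d\to\R^p$, $p\le d$, and its Jacobian $\sA(\bx)$ are computed exactly.
If the columns of $\AN(\bx)$ are an orthonormal basis of the null space of
$\sA(\bx)$, the first-order critical points of \eqref{eq:problem} are the zeros
of the residual
\[
 \chi(\bx):=\|\bc(\bx)\|+\|\AN(\bx)^\top\nabla f(\bx)\| .
\]
Two assumptions are in force in all that follows.

\begin{assumption}\label{as:smooth}
The gradient $\nabla f$ exists and is $\kappa_{Lg}$-Lipschitz. For all
$\bx,\bs\in\R^d$ we have $f(\bx)\ge f_{\min}$,
$\|\nabla f(\bx)\|\le\kappa_{\rm ug}$ and $\|\bc(\bx)\|\le\kappa_{\rm uc}$, and
the remainder $R(\bx,\bs):=\bc(\bx+\bs)-\bc(\bx)-\sA(\bx)\bs$ satisfies
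$\|R(\bx,\bs)\|\le\frac12\kappa_{Lc}\|\bs\|^2$.
\end{assumption}

\begin{assumption}\label{as:noise}
There are $b_f,\sigma_f>0$ such that the mean $\bar F(\bx,n)$ of $n$ iid
replications at $\bx$ obeys Bernstein's bound: for all $\bx$, $n$ and $t>0$,
\[
 \Prob\big(|\bar F(\bx,n)-f(\bx)|\ge t\big)\le
 2\exp\Big(-\frac{nt^2}{2(b_ft+\sigma_f^2)}\Big).
\]
\end{assumption}

Felice, Shashaani and Roberts \cite{FSR} proposed SQP-ASTRO-DF for
\eqref{eq:problem}.\footnote{In \cite{FSR} the noise bound is printed for one
tail and with $t$ for $t^2$. We use the standard form. It is the inequality in
the reference cited there, \cite[Lemma~2.5]{HSP}, applied to both signs, and it
follows from the noise assumption as the same authors state it in \cite{FSR2}.
We need it only for \eqref{eq:acc}, which \cite{FSR} imports as its Theorem~3.2,
so the rest of our proof applies whenever that theorem does.}
Their main result, Theorem~5.9, says that the iterates $\bX_k$ satisfy
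$\chi_k:=\chi(\bX_k)\to0$ almost surely. Our goal is a simpler proof of this
result, for the same algorithm and its full range of parameters. Let $\Delta_k$
be the trust-region radius and $\phi_k$ the noise-free merit function at $\bX_k$.
We show that on almost every sample path, for some $C$ and all large $k$,
\[
 \chi_k\le C\Delta_k\ \text{ if step $k$ is rejected},\qquad
 \chi_k^2-\chi_{k+1}^2\le C(\phi_k-\phi_{k+1})\ \text{ in every case}.
\]
Steps are rejected at arbitrarily small radii. Summing the second inequality up
to such rejections gives $\chi_k^2\le C(\phi_k-\lim_j\phi_j)$, which tends to
zero. The only outside results we use are textbook facts of probability.

\section{Related Works}

SQP-ASTRO-DF combines the adaptive sampling of \cite{SHP,HSP} with the
Byrd--Omojokun composite step \cite{Omo}. Its analysis in \cite{FSR} uses three
imported theorems and nine auxiliary results. It follows a rescaled noisy merit
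function, accounts for the errors collected between successful iterations, proves
$\Delta_k\to0$, and concludes from the assertion that $\Delta_k$ eventually
dominates a multiple of the criticality measure. That assertion needs more
justification than is given there. The measure may grow during a run of
successful steps (see also \cite{CLR}), while the radius does not grow at all for
the permitted expansion factor $\gamma_{\rm inc}=1$. Our proof uses none of these
four steps. The sequel \cite{FSR2} treats an interior-point extension and proves
convergence along a subsequence.

For other stochastic trust-region methods, full-sequence convergence is usually
obtained by upgrading a $\liminf$ result \cite{BSV,FNMK,ASJ}, typically by
deriving a contradiction from infinitely many excursions of the residual between
two levels. A telescoping sum takes the place of that argument here. The
inequality it produces is a constrained analogue of one due to Shultz, Schnabel
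and Byrd \cite{SSB} (see \cite[Theorem~4.6]{NW}), which is proved by following the
iterates until they leave a ball. The idea of bounding the increments of a
squared gradient norm by the decrease in the objective is known from stochastic
gradient methods \cite{Bot}.

Several local ingredients are also borrowed, although we prove each of them.
Lemma~\ref{lem:acc} is known \cite{HSP,FSR2}. It was observed in \cite{FSR2} that
no poisedness assumption is needed for it, and that the estimation error can be
absorbed one iteration at a time. Eventual monotonicity of the true objective is
used for unconstrained problems in \cite{ASJ}. Lemma~\ref{lem:pred} condenses
classical composite-step estimates \cite{CGT,BGN}, which appear in \cite{FSR} as
results 5.1--5.5, into one bound that serves for accepted and rejected steps
alike. Our contribution is the short route from these ingredients to the theorem.

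\section{Function and Gradient Estimates Under Adaptive Sampling}

Iteration $k$ starts from $\bX_k$ and a radius $\Delta_k\le\Delta_{\max}$. We
write $\bc_k$, $\sA_k$, $\AN_k$ and $\nabla f_k$ for values at $\bX_k$. The
objective is estimated at the points
\[
 \bX_k^0=\bX_k,\qquad \bX_k^j=\bX_k+\Delta_k\bm e^j,\qquad
 \bX_k^{d+j}=\bX_k-\Delta_k\bm e^j\qquad(j=1,\dots,d),
\]
and later at a trial point $\bX_k^{\rm s}=\bX_k+\bS_k$ with
$\|\bS_k\|\le2\Delta_k$. For $i\in\{0,\dots,2d,{\rm s}\}$ the estimate is
$\bar F_k^i:=\bar F(\bX_k^i,N_k^i)$. It uses iid replications drawn independently
of $(\bX_k^i,\Delta_k)$, and their number is
\begin{equation}\label{eq:rule}
 N_k^i:=\min\Big\{n\ge2:\
 \frac{\max\{\sigma_{\min},\hat\sigma(\bX_k^i,n)\}}{\sqrt n}
 \le\kappa_{\rm d}\frac{\Delta_k^2}{\sqrt{\lambda_k}}\Big\}.
\end{equation}
Here $\hat\sigma$ is the sample standard deviation,
$\sigma_{\min},\kappa_{\rm d}>0$, and the deterministic sequence $\lambda_k>0$
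grows like $\log^{1+\epsilon}k$. We use only that $\lambda_k/\log k\to\infty$.
Interpolation on this stencil gives a central-difference gradient, so the local
model is
\[
 Q_k(\bX_k+\bs):=\bar F_k^0+\bG_k^\top\bs+\tfrac12\bs^\top\sH_k\bs,\qquad
 [\bG_k]_j=\frac{\bar F_k^j-\bar F_k^{d+j}}{2\Delta_k}.
\]
The symmetric matrix $\sH_k$ approximates the Hessian of the Lagrangian, and only
its size matters.

\begin{assumption}\label{as:hess}
Almost surely, $\|\sH_k\|\le\kappa_{\rm uH}$ for all $k$.
\end{assumption}

On a fixed sample path, $a_k\lesssim b_k$ (or $b_k\gtrsim a_k$) means that
$a_k\le Cb_k$ for all sufficiently large $k$ among those under discussion. The
constant $C\in(0,\infty)$ may depend on the path but not on $k$. The symbols $O$
and $o$ are also understood pathwise. All the probability in the paper is in the
following lemma.

\begin{lemma}\label{lem:acc}
Suppose Assumption~\ref{as:hess} holds. Then, almost surely,
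\begin{gather}
 \bar F_k^i-f(\bX_k^i)=o(\Delta_k^2)\qquad(i=0,\dots,2d,{\rm s}),\label{eq:acc}\\
 \|\bG_k-\nabla f_k\|\lesssim\Delta_k,\qquad
 |\bar F_k^{\rm s}-Q_k(\bX_k^{\rm s})|\lesssim\Delta_k^2.\label{eq:model}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$, condition on $(\bX_k^i,\Delta_k)$, and put
$t=\varepsilon\Delta_k^2$. By \eqref{eq:rule},
$N_k^i\ge m:=\lceil\sigma_{\min}^2\lambda_k/(\kappa_{\rm d}^2\Delta_k^4)\rceil$.
For $k$ beyond a deterministic index,
\[
 h:=\frac{mt^2}{2(b_ft+\sigma_f^2)}\ge
 \frac{\varepsilon^2\sigma_{\min}^2\lambda_k}
 {2\kappa_{\rm d}^2(b_f\varepsilon\Delta_{\max}^2+\sigma_f^2)}\ge2\log k\ge 2 .
\]
The errors $E_n:=\bar F(\bX_k^i,n)-f(\bX_k^i)$ are running means of iid
variables, so they form a reverse martingale. Doob's inequality therefore gives
$\Prob(\sup_{n\ge m}g(E_n)>1)\le\E\,g(E_m)$ for convex $g\ge0$
\cite[Sections~4.4 and~4.7]{Dur}. With $g(z)=\max(|z|/t-1,0)$ and
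Assumption~\ref{as:noise},
\[
 \Prob\Big(\sup_{n\ge m}|E_n|>2t\Big)\le\int_1^\infty\Prob(|E_m|>ut)\,du
 \le\int_1^\infty2e^{-uh}\,du\le k^{-2}.
\]
By the Borel--Cantelli lemma, almost surely
$|\bar F_k^i-f(\bX_k^i)|\le2\varepsilon\Delta_k^2$ for all large $k$. Taking
$\varepsilon=1,\frac12,\frac13,\dots$ proves \eqref{eq:acc}.

By \eqref{eq:acc} and Taylor's theorem,
$\bar F_k^i=f(\bX_k)+\nabla f_k^\top(\bX_k^i-\bX_k)+O(\Delta_k^2)$ for every $i$.
Subtracting the cases $i=j$ and $i=d+j$ gives the first bound in
\eqref{eq:model}. Subtracting the cases $i={\rm s}$ and $i=0$ then gives
$\bar F_k^{\rm s}=\bar F_k^0+\bG_k^\top\bS_k+O(\Delta_k^2)$. This is the second
bound, because $\sH_k$ is bounded.
\end{proof}

\section{The SQP-ASTRO-DF Algorithm}

This section recalls the method of \cite{FSR}. The trial step is a sum
$\bS_k=\sn_k+\St_k$ of a normal and a tangent step, where
\[
 \|\sn_k\|\le a^{\rm n}\Delta_k,\qquad \|\St_k\|\le a^{\rm t}\Delta_k,\qquad
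 \sA_k\St_k=0,\qquad a^{\rm n},a^{\rm t}\in(0,1).
\]
The normal step reduces the linearized infeasibility by $v_k$ and the objective
model by $D_k$, which may be negative. The tangent step reduces the objective
model by a further $T_k$:
\begin{gather*}
 v_k:=\|\bc_k\|-\|\bc_k+\sA_k\sn_k\|,\\
 D_k:=Q_k(\bX_k)-Q_k(\bX_k+\sn_k),\qquad
 T_k:=Q_k(\bX_k+\sn_k)-Q_k(\bX_k^{\rm s}).
\end{gather*}
In the notation of \cite{FSR} these are $m_k^{\rm n0}-m_k^{\rm nn}$,
$Q_k^0-Q_k^{\rm n}$ and $M_k^{\rm t0}-M_k^{\rm tt}$. The normal step must not lie
mostly in the null space of $\sA_k$, and both steps must achieve Cauchy
decrease.\footnote{Two dimensional misprints of \cite{FSR} are corrected here:
its condition $\AN_k\bc_k=0$ is read as $\bc_k=0$, and a transpose is restored in
$\GN_k$.}

\begin{assumption}\label{as:normal}
The columns of $\AR_k\in\R^{d\times p}$ span the range of $\sA_k^\top$, and
$\AR_k$ has the same singular values as $\sA_k$. In the decomposition
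$\sn_k=\AR_k\bu_k+\AN_k\bw_k$ we have $\|\bw_k\|\le\kappa_{\rm nsd}\|\bu_k\|$. If
$\bc_k=0$, then $\sn_k=0$.
\end{assumption}

\begin{assumption}\label{as:cauchy}
Let $\GN_k:=(\AN_k)^\top(\bG_k+\sH_k\sn_k)$. For some
$\kappa_{\rm ncr},\kappa_{\rm tcr}\in(0,1)$,
\begin{align*}
 v_k&\ge\kappa_{\rm ncr}\frac{\|\sA_k^\top\bc_k\|}{\|\bc_k\|}
 \min\Big(a^{\rm n}\Delta_k,\frac{\amin\|\bc_k\|}{1+\|\sA_k^\top\sA_k\|}\Big)
 \quad\text{if }\bc_k\ne0,\\
 T_k&\ge\kappa_{\rm tcr}\|\GN_k\|
 \min\Big(a^{\rm t}\Delta_k,\frac{\|\GN_k\|}{\kappa_{\rm uH}}\Big),
\end{align*}
where $\amin>0$ is the constant of Assumption~\ref{as:jac} below.
\end{assumption}

Given a penalty parameter $\varsigma_k$, the estimated merit values are
$\Phi_k^i:=\bar F_k^i+\varsigma_k\|\bc(\bX_k^i)\|$ for $i\in\{0,{\rm s}\}$. The
model's prediction of $\Phi_k^{\rm s}$ is
$M_k^{\rm s}:=Q_k(\bX_k^{\rm s})+\varsigma_k\|\bc_k+\sA_k\bS_k\|$. The predicted
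reduction, the success ratio and the criticality measure are
\[
 P_k:=\Phi_k^0-M_k^{\rm s}=D_k+T_k+\varsigma_kv_k,\qquad
 \rho_k:=\frac{\Phi_k^0-\Phi_k^{\rm s}}{P_k},\qquad
 \pi_k:=\|\bc_k\|+\|(\AN_k)^\top\bG_k\| .
\]
Algorithm~\ref{alg} keeps $\varsigma_k$ at or above the threshold
\begin{equation}\label{eq:threshold}
 \varsigma_k^{\rm C}:=\max\Big(\varsigma_k^{\rm B},\
 -\frac{D_k+T_k}{(1-\nu)v_k}\Big),\qquad
 \varsigma_k^{\rm B}\in[0,\varsigma^{\rm B}_{\max}],
\end{equation}
and so guarantees
\begin{equation}\label{eq:penalty}
 P_k\ge\nu\varsigma_kv_k .
\end{equation}
The quotient in \eqref{eq:threshold} is omitted when $v_k=0$. In that case
$\bc_k=0$, $\sn_k=0$ and $P_k=T_k\ge0$, so \eqref{eq:penalty} still holds. In
particular $P_k=0$ forces $\pi_k=0$, and the step is then rejected whatever value
is given to $\rho_k$.

\begin{algorithm}[ht]
\caption{SQP-ASTRO-DF \cite{FSR}}\label{alg}
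\begin{algorithmic}[1]
\REQUIRE $\bX_0\in\R^d$; $0<\Delta_0<\Delta_{\max}$;
$\varsigma_{-1}=\varsigma_{\min}>0$; $\eta,\nu\in(0,1)$;
$0<\gamma_{\rm dec}<1\le\gamma_{\rm inc}$; $\tau_1\ge1$;
$\tau_2,\mu,\varsigma^{\rm B}_{\max}>0$.
\FOR{$k=0,1,2,\dots$}
\STATE Estimate $\bar F_k^0,\dots,\bar F_k^{2d}$ using \eqref{eq:rule} and form $Q_k$.
\STATE Choose $\sn_k$ and $\St_k$ as in Assumptions~\ref{as:normal} and~\ref{as:cauchy}.
\STATE If $\varsigma_{k-1}<\varsigma_k^{\rm C}$, let
$\varsigma_k=\max\{\varsigma_k^{\rm C},\tau_1\varsigma_{k-1},\varsigma_{k-1}+\tau_2\}$.
Otherwise let $\varsigma_k=\varsigma_{k-1}$.
\STATE Estimate $\bar F_k^{\rm s}$ using \eqref{eq:rule}.
\IF{$\pi_k\ge\mu\Delta_k$ and $\rho_k\ge\eta$}
\STATE (\emph{successful}) $\bX_{k+1}=\bX_k^{\rm s}$,
$\Delta_{k+1}=\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}$.
\ELSE
\STATE (\emph{unsuccessful}) $\bX_{k+1}=\bX_k$, $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.
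\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

The last hypothesis is a uniform constraint qualification at the iterates.

\begin{assumption}\label{as:jac}
For all $k$, the $p$ singular values of $\sA_k$ lie in
$[\amin,\amax]\subset(0,\infty)$.
\end{assumption}

Our Assumptions \ref{as:smooth}--\ref{as:jac} correspond, in order, to
Assumptions 1, 2, 5, 6--7, 8--9 and 10 of \cite{FSR}. Assumptions 3 and 4 of that
paper are not needed. From now on we impose all six and fix a sample path on
which they and the conclusions of Lemma~\ref{lem:acc} hold. The rest of the
argument is deterministic.

We begin with the reduction predicted by the model.

\begin{lemma}\label{lem:pred}
The penalty parameter $\varsigma_k$ is eventually equal to a constant
$\varsigma$. Over the iterations with $\pi_k\ge\mu\Delta_k$, we have
$P_k\gtrsim\pi_k\Delta_k$.
\end{lemma}

\begin{proof}
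Since $v_k\ge0$, the triangle inequality gives $\|\sA_k\sn_k\|\le2\|\bc_k\|$. By
Assumptions~\ref{as:normal} and~\ref{as:jac},
\[
 \|\sn_k\|\le(\amax+\kappa_{\rm nsd})\|\bu_k\|,\qquad
 \|\sA_k\sn_k\|=\|\sA_k\AR_k\bu_k\|\ge\amin^2\|\bu_k\| ,
\]
so $\|\sn_k\|\lesssim\|\bc_k\|$. The sequences $\sH_k$ and $\sn_k$ are bounded,
and so is $\bG_k$ by \eqref{eq:model}. With Assumption~\ref{as:cauchy} for the
last step, we obtain
\begin{equation}\label{eq:chain}
 |D_k|\lesssim\|\sn_k\|\lesssim\min(\Delta_k,\|\bc_k\|)\lesssim v_k .
\end{equation}
As $T_k\ge0$, the thresholds \eqref{eq:threshold} are therefore bounded. The
penalty changes only when it is below the threshold, and it then rises by at
least $\tau_2$. So it changes finitely often.

By \eqref{eq:penalty}, $v_k\lesssim P_k$, and then \eqref{eq:chain} gives
$T_k\le P_k+|D_k|\lesssim P_k$. Let $r_k:=\max(\|\bc_k\|,\|\GN_k\|)$. If
$\pi_k\ge\mu\Delta_k$, then
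\[
 \mu\Delta_k\le\pi_k\le\|\bc_k\|+\|\GN_k\|+\kappa_{\rm uH}\|\sn_k\|\lesssim r_k .
\]
When $r_k=\|\GN_k\|$, Assumption~\ref{as:cauchy} now gives
$T_k\gtrsim r_k\Delta_k$. When $r_k=\|\bc_k\|$, \eqref{eq:chain} gives
$v_k\gtrsim\Delta_k\ge r_k\Delta_k/\kappa_{\rm uc}$. Either way,
$P_k\gtrsim r_k\Delta_k\gtrsim\pi_k\Delta_k$.
\end{proof}

Next, a short step cannot lower the true residual by much.

\begin{lemma}\label{lem:lip}
We have $\chi_k-\chi_{k+1}\lesssim\Delta_k$.
\end{lemma}

\begin{proof}
Let $\bs=\bX_{k+1}-\bX_k$, so that $\|\bs\|\le2\Delta_k$. First,
$\|\bc_{k+1}-\bc_k\|=\|\sA_k\bs+R(\bX_k,\bs)\|\lesssim\Delta_k$. Next, the identity
\[
 (\sA_{k+1}-\sA_k)\bw=R(\bX_k,\bs+\bw)-R(\bX_k,\bs)-R(\bX_{k+1},\bw),
\]
applied to all $\bw$ with $\|\bw\|=\|\bs\|$, shows that
$\|\sA_{k+1}-\sA_k\|\le3\kappa_{Lc}\|\bs\|$. Finally,
$\|(\AN_k)^\top\nabla f_k\|=\min_{\by}\|\nabla f_k-\sA_k^\top\by\|$. The minimizer
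$\by$ for the index $k+1$ has $\|\by\|\le\kappa_{\rm ug}/\amin$, because
$\sA_{k+1}^\top\by$ is an orthogonal projection of $\nabla f_{k+1}$. Using this
$\by$ at the index $k$ gives
\[
 \|(\AN_k)^\top\nabla f_k\|-\|(\AN_{k+1})^\top\nabla f_{k+1}\|
 \le\|\nabla f_k-\nabla f_{k+1}\|+\|\sA_k-\sA_{k+1}\|\,\|\by\|
 \lesssim\Delta_k.\qedhere
\]
\end{proof}

These two estimates yield the main theorem of \cite{FSR}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:jac}, the iterates of
Algorithm~\ref{alg} have the following properties:
\begin{itemize}
\item[(i)] $\Prob(\|\bc_k\|\to0)=1$;
\item[(ii)] $\Prob(\|(\AN_k)^\top\nabla f(\bX_k)\|\to0)=1$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to show that $\chi_k\to0$ on the fixed path. Take $k$ large enough
that $\varsigma_k=\varsigma$, and set
$\phi_k:=f(\bX_k)+\varsigma\|\bc_k\|\ge f_{\min}$. By \eqref{eq:model},
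$\chi_k\lesssim\pi_k+\Delta_k$.

\emph{Unsuccessful iterations.} Either $\pi_k<\mu\Delta_k$, or else
$\pi_k\ge\mu\Delta_k$ and $\rho_k<\eta$. In the second case,
Lemma~\ref{lem:pred} and \eqref{eq:model} give
\[
 \pi_k\Delta_k\lesssim(1-\eta)P_k<\Phi_k^{\rm s}-M_k^{\rm s}
 \le|\bar F_k^{\rm s}-Q_k(\bX_k^{\rm s})|+\varsigma\|R(\bX_k,\bS_k)\|
 \lesssim\Delta_k^2 .
\]
Thus $\pi_k\lesssim\Delta_k$ in both cases, and so
\begin{equation}\label{eq:fail}
 \chi_k\lesssim\Delta_k\qquad\text{for unsuccessful }k .
\end{equation}

\emph{Successful iterations.} Here
$P_k\gtrsim\pi_k\Delta_k\ge\mu\Delta_k^2$ by Lemma~\ref{lem:pred}, so the errors
\eqref{eq:acc} are $o(P_k)$. Hence
\begin{equation}\label{eq:success}
 \phi_k-\phi_{k+1}=\Phi_k^0-\Phi_k^{\rm s}+o(P_k)\ge\tfrac{\eta}{2}P_k
 \gtrsim\pi_k\Delta_k\ge\mu\Delta_k^2 .
\end{equation}
Also $\chi_k\lesssim\pi_k$, since $\Delta_k\le\pi_k/\mu$. By Lemma~\ref{lem:lip},
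\begin{equation}\label{eq:key}
 \chi_k^2-\chi_{k+1}^2\le2\chi_k(\chi_k-\chi_{k+1})
 \lesssim\pi_k\Delta_k\lesssim\phi_k-\phi_{k+1}.
\end{equation}

\emph{Summation.} An unsuccessful iteration changes neither $\phi_k$ nor
$\chi_k$. So by \eqref{eq:success}, $\phi_k$ is eventually nonincreasing and has a
finite limit $\phi_\infty$. Summing \eqref{eq:key}, we find $C$ and $K$ such that
\begin{equation}\label{eq:sum}
 \chi_k^2\le\chi_j^2+C(\phi_k-\phi_j)\qquad\text{for all }j\ge k\ge K .
\end{equation}
Moreover, $\inf_k\Delta_k=0$. Indeed, if there are infinitely many successful
iterations, their radii tend to zero by \eqref{eq:success}, and otherwise the
radii eventually decay geometrically. Hence there are infinitely many $j$ for
which $\Delta_{j+1}$ is smaller than all earlier radii, and $\Delta_{j+1}\to0$
along them. Such a $j$ is unsuccessful, because a success never shrinks the
radius. By \eqref{eq:fail},
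$\chi_j\lesssim\Delta_j=\Delta_{j+1}/\gamma_{\rm dec}\to0$ along these $j$.
Passing to the limit along them in \eqref{eq:sum} gives
\[
 \chi_k^2\le C(\phi_k-\phi_\infty)\qquad\text{for all }k\ge K,
\]
and the right-hand side tends to zero.
\end{proof}

\section{Conclusion}

Once the estimates are accurate to $o(\Delta_k^2)$, the almost sure convergence
of SQP-ASTRO-DF follows from one bound on the predicted reduction, one Lipschitz
estimate and a telescoping sum. Successful iterations are only required not to
shrink the radius, so $\gamma_{\rm inc}=1$ needs no separate treatment. The proof
also shows that, on almost every path, the squared residual is eventually bounded
by a constant times the merit decrease still to come.

\end{document}
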